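# Exact Minimax Rates and the Price of Censoring in Exogenous MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Exo-MDP, all randomness comes from i.i.d. exogenous states that the agent cannot influence. Wan, Sinclair, Shah and Wainwright found the minimax regret up to logarithmic factors when these states are never observed and when they are always observed. They asked what happens in between. We remove the logarithmic factors and answer their question for two models of partial observation. First, suppose each exogenous state is revealed with probability $\rho$. For horizon $H$, effective dimension $r$ and $K\ge r^2\log^6(3rHK)$ episodes, the minimax regret is $\Theta(H\sqrt{r\min\{r,1/\rho\}K})$, with universal constants. Second, suppose the exogenous states are seen through an arbitrary family of censoring maps. We introduce a censoring dimension $\alpha$ and prove, for every such family, upper and lower bounds of leading order $H\sqrt{\alpha K}$ over systems of polynomial size. These match up to logarithmic factors and a polynomial change in the scale at which $\alpha$ is measured. One-sided censoring has $\alpha=1$.

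## 1. Introduction

In many operations problems, the rules of the system are known and the only unknown is the distribution of an external input, such as customer demand. Exo-MDPs model this situation. Wan et al. (2024) showed that their statistical complexity is governed by an effective dimension $r$, which can be far smaller than the number of states. The minimax regret is $\tilde\Theta(Hr\sqrt K)$ if the input is unobserved and $\tilde\Theta(H\sqrt{rK})$ if it is observed.

**An example.** A retailer with stock $y$ who faces demand $X\in\{0,\dots,d-1\}$ sees only the sales $\min\{X,y\}$. This is less informative than seeing $X$, so the guarantee of Wan et al. for this problem is $\tilde O(Hd\sqrt K)$. Yet sales at a high stock level reveal what the sales would have been at every lower level. The effective dimension does not register this. Wan et al. name intermediate observation regimes, and one-sided feedback in particular, as an open direction.

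This leads to three questions.

1. *Are the logarithmic factors in the two known rates necessary?*
2. *How does the rate change when the input is seen only occasionally?*
3. *Which property of a censoring mechanism determines the regret?*

### 1.1 Contributions

| Exogenous states | Upper bound of Wan et al. | Upper bound here | Lower bound |
|---|---|---|---|
| Unobserved | $\tilde O(Hr\sqrt K+Hr^2)$ | $O(Hr\sqrt K)+\tilde O(Hr^2)$ | $\Omega(Hr\sqrt K)$, Wan et al. |
| Observed | $\tilde O(H\sqrt{rK})$ | $O(H\sqrt{rK})$ | $\Omega(H\sqrt{rK})$, Wan et al. |
| Revealed with probability $\rho$ | not treated | $O(H\sqrt{r\min\{r,1/\rho\}K})+\tilde O(Hr^2)$ | same leading term, Theorem 2 |
| Censored | $\tilde O(Hr\sqrt K+Hr^2)$ | $\tilde O(H\sqrt{\alpha mK}+H^2d^4)$ | $\Omega(H\sqrt{\alpha K})$, Theorem 4 |

*Table 1. There are $S$ states, $A$ actions and $d$ exogenous states, and $m=\min\{r,1+\log(2SAH)\}$.*

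**Unobserved exogenous states: the exact rate.** Theorem 1 removes every logarithm from the leading term and keeps the second-order term at $\tilde O(Hr^2)$. The proof also covers time-inhomogeneous Exo-MDPs and finite linear mixture MDPs.

**Randomly observed exogenous states: the exact interpolation.** Corollary 2 gives the minimax regret for every $\rho\in[0,1]$. Extra observations improve the rate exactly when $\rho$ exceeds order $1/r$.

**Censored exogenous states: bounds for every mechanism.** Theorems 4 and 5 bound the regret from both sides in terms of the censoring dimension. For the retailer above, the factor $d$ in the leading term becomes logarithmic in $d$.

**Paper organization.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 introduces the linear representation and the censoring dimension. Sections 5–7 treat the three observation models. Longer proofs are in the appendices.

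**Notation.** We write $C$ for a universal constant that may change between occurrences; $C_0$ and $C_1$ are fixed universal constants. We set $\|x\|_\Lambda^2=x^\top\Lambda x$, and $\preceq$ is the semidefinite order.

## 2. Related work

**MDPs with exogenous states.** Sinclair et al. (2023), Liang et al. (2026) and Maran et al. (2026) study learning when the exogenous states are observed. The closest work is Wan et al. (2024), whose model we use. Our Theorem 3 sharpens their analysis of the plug-in method, and the instance in Theorem 2 adapts their lower-bound constructions.

**Linear mixture MDPs and logarithmic factors.** The algorithms of Ayoub et al. (2020), Zhou et al. (2021) and Zhou and Gu (2022) have logarithmic factors in the leading term. For linear bandits with changing action sets, such factors are necessary (Li et al. 2019). For a fixed action set, Wang (2026) and Gopalan (2026) recently removed them, and Zamir et al. (2026) address the same issue for tabular MDPs. We know of no such result for linear mixture MDPs.

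We take from Wang (2026), who builds on Auer and Ortner (2010), the device of letting later elimination phases fail more often. Policy elimination has been used in MDPs before, for example by Qiao et al. (2022). The added difficulty relative to bandits is that the information a policy collects depends on the unknown model.

**Side observations and censoring.** Degenne et al. (2018) study bandits with occasional free observations. Feedback graphs describe which actions reveal the outcomes of others (Alon et al. 2017; Dann et al. 2020). The censoring dimension plays the role of their independence number, but it also accounts for information pooled from several observations. Han et al. (2026) obtain near-optimal regret for inventory control with censored demand. Our results allow arbitrary dynamics and rewards.

## 3. Formal Setup

### 3.1 Exo-MDPs

A *system* consists of finite sets $\mathcal S,\mathcal A,\mathcal X$ of sizes $S,A,d$, a horizon $H$, an initial state $s_1$, and known maps $f$ and $g$. Writing $z_h=(S_h,A_h)$,
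$$S_{h+1}=f(z_h,X_h),\qquad R_h=g(z_h,X_h)\in[0,1].$$
The $X_h$ are i.i.d. from an unknown law $p$ on $\mathcal X$.

Let $\mathcal L\subseteq\mathbb R^{\mathcal X}$ be the span of all functions $\mathbf 1\{f(z,\cdot)=s'\}$ and $g(z,\cdot)$. It contains the constants. The *effective dimension* is $r=\dim\mathcal L$.

### 3.2 Observations and Performance Objective

The learner chooses a Markov policy $\pi^k$ before episode $k$, and always sees states and rewards. We consider two models for what else it sees.

- **Random observation.** Each $X_h$ is revealed after the action, independently with probability $\rho$. The cases $\rho=0$ and $\rho=1$ are those of Wan et al.
- **Censoring.** Let $\mathcal W$ be a finite family of maps on $\mathcal X$. A system is *compatible* with $\mathcal W$ if each pair $z$ has a known map $w_z\in\mathcal W$ such that $f(z,\cdot)$ and $g(z,\cdot)$ are functions of $w_z$. The learner sees $w_{z_h}(X_h)$. The unobserved regime is the special case $w_z=(f(z,\cdot),g(z,\cdot))$.

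With $V_h^\pi$ and $V_h^*$ the usual value functions,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$
The minimax regret of a system is the infimum over algorithms of the supremum over $p$ of the expected regret. For a class of systems we take the supremum over the class.

### 3.3 Modeling Assumptions

Our bounds concern expected regret, and $K$ is known. The results are statistical. The algorithm of Section 5 keeps a set of policies and solves a fixed-point problem, and we do not claim that it runs in polynomial time.

## 4. Linear Structure and the Censoring Dimension

### 4.1 Channels and Records

Each pair $z$ has a *transition channel* and a *reward channel*. A channel $c$ produces a finite-valued signal $Y$ that the learner can generate from its observations. The transition signal determines the next state. The reward signal determines a *payoff* in $[0,1]$ whose mean given $X$ is $g(z,X)$. We use two choices.

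- **Plain channels.** The transition signal is the next state. The reward signal, which is also the payoff, is a Bernoulli$(R_h)$ bit.
- **Censored channels.** Both signals equal $w_z(X)$, and the payoff is $R_h$.

Discard signals that are impossible under every $x$. Let $D$ be the dimension of the span of the likelihoods $x\mapsto\Pr(Y=y\mid c,X=x)$. This span contains $\mathcal L$. We have $D=r$ for plain channels and $D\le d$ for censored channels.

Take a basis $(u_i)$ of the span and points $x^1,\dots,x^D$ that maximize $|\det(u_i(x^j))|$. This is a barycentric spanner (Awerbuch and Kleinberg 2008). By Cramer's rule, each $p$ has a vector $\theta\in[-1,1]^D$, linear in $p$, with $\mathbb E_pu=\sum_j\theta_ju(x^j)$ on the span. Identifying $u$ with $(u(x^j))_j$, we obtain
$$P_\theta(y\mid c)=\langle\phi_{c,y},\theta\rangle,\qquad \phi_{c,y}\ne0,\qquad \sum_y\|\phi_{c,y}\|_1=D.$$
The possible parameters form a polytope $\Theta$. From now on $\theta$ is the true one.

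From each episode we keep only a *record*. After the action at stage $h$, toss a coin that lands heads with probability $1/(H-h+1)$. On tails, record the transition channel $c_h$ and its signal $Y_h$. On heads, record the reward channel and its signal, and stop recording.

The last recorded stage is uniform on $\{1,\dots,H\}$. Given that the record reaches state $s$ at stage $h$, its expected payoff is therefore
$$\bar V_h^\pi(s)=V_h^\pi(s)/(H-h+1).$$
We write $\mathrm{gap}(\pi)=\bar V_1^*(s_1)-\bar V_1^\pi(s_1)$.

### 4.2 The Censoring Dimension

For a law $p$ and a function $u$ on $\mathcal X$, let $\mathsf E_wu=\mathbb E_p[u(X)\mid w(X)]$. The variance of $\mathsf E_wu$ measures how much $w$ reveals about $u$.

**Definition 1.** The *censoring dimension* $\alpha(\beta)$ of $\mathcal W$ at scale $\beta\ge1$ is the smallest $\alpha\ge1$ with the following property. For every law $p$ and every distribution $\nu$ on $\mathcal W$, some $w$ in the support of $\nu$ satisfies
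$$\operatorname{Var}_p(\mathsf E_wu)\le\alpha\sum_{w'}\nu(w')\operatorname{Var}_p(\mathsf E_{w'}u)+\frac{\|u\|_\infty^2}{\beta}\qquad\text{for all }u.$$

Thus every mixture of maps must contain one whose information the mixture supplies at a rate of about $1/\alpha$ or better.

**Proposition 1.** *At every scale:*

1. *$\alpha\le d$.*
2. *If $\mathcal W$ is a union of $k$ chains under refinement, then $\alpha\le k$. In particular, the maps $x\mapsto\min\{x,y\}$ have $\alpha=1$.*
3. *If each map merges one pair of points and these pairs are disjoint, then $\alpha\le2$, although no map refines another.*

*Proof.* On the mean-zero functions in $L^2(p)$, each $\mathsf E_w$ is an orthogonal projection. Put $\bar{\mathsf E}=\sum_w\nu(w)\mathsf E_w$. It suffices to find $w$ in the support with $\mathsf E_w\preceq\alpha\bar{\mathsf E}$.

For (1), the $\nu$-average of $\operatorname{tr}(\bar{\mathsf E}^+\mathsf E_w)$ equals $\operatorname{rank}\bar{\mathsf E}\le d$. For (2), take a chain of mass at least $1/k$ and its coarsest member in the support. For (3), $\mathsf E_w=I-e_we_w^\top$, where the $e_w$ are orthogonal and have norm zero or one. Take the map of largest weight; every other weight is at most $1/2$. ∎

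## 5. Learning with Unobserved Exogenous States

Wan et al. (2024, Theorem 2) prove a lower bound of order $Hr\sqrt K$ for $K\gtrsim r^2$. We show that it is attained.

**Theorem 1.** *For every Exo-MDP of effective dimension $r$ with unobserved exogenous states, there is an algorithm with*
$$\mathbb E[\mathrm{Regret}(K)]\le C\big(Hr\sqrt K+Hr^2\log^3(3rHK)\big)\qquad\text{for all }p.$$

### 5.1 Sample Efficient Algorithm

The algorithm confines all adaptive learning, and the logarithms that come with it, to a short pilot. The pilot finds a model that correctly predicts the experiment designed for that model. The main sample is then drawn i.i.d. from this experiment.

So that it can be reused in Section 7, the algorithm has parameters $\tau\in(0,1]$ and $\kappa,m\in[1,D]$, and a function $\sigma$ described below. Set
$$\iota=\log(3DHK),\qquad\lambda=\frac1{8DK},\qquad\gamma=\frac1{HD}.$$

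**Weights.** For $q\in\Theta$ and $\Lambda\succeq\lambda I$, define
$$\omega_{c,y}=\|\phi_{c,y}\|_{\Lambda^{-1}},\qquad v_{c,y}=P_q(y\mid c)+\omega_{c,y},$$
$$M_c=\sum_y\frac{\phi_{c,y}\phi_{c,y}^\top}{v_{c,y}},\qquad b(c)=\operatorname{tr}(\Lambda^{-1}M_c)=\sum_y\frac{\omega_{c,y}^2}{v_{c,y}}.$$
The function $\sigma(c)\ge0$ may also depend on $q$ and $\Lambda$. Let
$$\psi(c)=\frac1\tau\Big(b(c)+\frac D\kappa\sigma(c)\Big).$$
For a record, define $\eta_h\in[0,1]$ by $\sum_{i\le h}\eta_i\psi(c_i)=\min\{1,\sum_{i\le h}\psi(c_i)\}$. Then $\eta_h$ is known before $Y_h$. Put
$$B=\min\Big\{1,\sum_h\psi(c_h)\Big\},\qquad G=\sum_h\eta_hM_{c_h},\qquad U=\sum_h\eta_h\frac{\phi_{c_h,Y_h}}{v_{c_h,Y_h}}.$$
Since $\operatorname{tr}(\Lambda^{-1}G)\le B\le1$, we always have $G\preceq\Lambda$.

A *target* for a reward channel is its payoff function. A target for a transition channel is a $[0,1]$-valued function of the next state. For any function $W$ of the signal, write $P_{q,c}W$ and $\operatorname{Var}_{q,c}W$ for its mean and variance under $q$, and set
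$$u_c(W)=\sum_y\big(W(y)-P_{q,c}W\big)\phi_{c,y}.$$
Then $P_{\theta,c}W=P_{q,c}W+\langle u_c(W),\theta\rangle$.

**The procedure Evaluate$(\Pi,\epsilon)$.** The inputs are a nonempty set $\Pi$ of deterministic Markov policies and an accuracy $\epsilon\in(0,1]$. For a large constant $C_0$, let
$$n=\frac{2D}{\tau\epsilon},\qquad n_0=\lceil C_0nD\iota\rceil,\qquad N=n_0+\Big\lceil\frac{m\kappa}{\epsilon^2}\Big\rceil,\qquad J=\frac Nn.$$
A *design* for $q$ is a pair $(\mu,\Lambda)$, with $\mu$ a distribution on $\Pi$, such that
$$\Lambda=\lambda I+n\,\mathbb E_q^\mu G,\qquad \operatorname{supp}\mu\subseteq\arg\max_{\pi\in\Pi}\mathbb E_q^\pi B.\tag{1}$$
Lemma 2 shows that one exists. This combines the optimal designs of Kiefer and Wolfowitz (1960) with self-consistent weights in the spirit of Lewis weights (Cohen and Peng 2015).

1. **Pilot.** For $k=1,\dots,n_0$, let $\varrho_k$ be the density on $\Theta$ proportional to the square root of the likelihood of the previous pilot records. Let $q_k$ be its mean, and play a policy drawn from the design for $q_k$. Afterwards choose $q$ uniformly from $q_1,\dots,q_{n_0}$, with its design $(\mu,\Lambda)$.
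2. **Regression.** Collect $N$ fresh records with policies drawn independently from $\mu$. Set
$$\tilde\Lambda=\lambda I+\frac1J\sum_{i=1}^NG_i,\qquad\tilde\theta=\tilde\Lambda^{-1}\frac1J\sum_{i=1}^NU_i.$$
3. **Evaluation.** For each $\pi\in\Pi$, compute $\tilde V^\pi_h$ by the backward recursion for the expected payoff $\bar V_h^\pi$. In it, replace each mean $P_{\theta,c}W$ by $P_{q,c}W+\langle u_c(W),\tilde\theta\rangle$, clipped to $[0,1]$.

**Elimination.** Let $\Pi_0$ contain all deterministic Markov policies, and let $i_*=\lfloor\frac12\log_2(K/(m\kappa))\rfloor$. In phase $i=0,\dots,i_*$, put $\epsilon_i=2^{-i}$ and run Evaluate$(\Pi_i,\epsilon_i)$ independently $7(i_*-i+1)$ times. Score each policy by the median of its estimates $\tilde V_1^\pi(s_1)$. The set $\Pi_{i+1}$ keeps the policies within $4C_1\epsilon_i$ of the best score, where $C_1\ge1$ is the constant of Lemma 6. After the last phase, play any surviving policy. Stop whenever $K$ episodes have been used.

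### 5.2 Regret Guarantee

**Proposition 2.** *Suppose the following hold for every $q\in\Theta$.*

- **(A1)** *$\sigma$ is continuous in $\Lambda$. If $\Lambda=\lambda I+\sum_c\nu(c)M_c$ with $\nu\ge0$ and $\sum_c\nu(c)\le HK$, then $\sum_c\nu(c)\sigma(c)\le\kappa$.*
- **(A2)** *If $b(c)\le\tau$ and $|W|\le1$, then $\|u_c(W)\|_{\Lambda^{-1}}^2\le16\,\sigma(c)\,(\operatorname{Var}_{q,c}W+b(c)+\gamma)$.*
- **(A3)** *For any choice of one target $W_{h,c}$ per stage and channel, the vectors $u_c(W_{h,c})$ lie in a union of $L$ subspaces of dimension at most $k$, where $k+\log L\le m$.*

*Then the algorithm satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le C\big(H\sqrt{m\kappa K}+HD^2\iota^3/\tau\big).$$

The proof is in Appendix B.

*Proof of Theorem 1.* Use plain channels with $\tau=1$, $\kappa=m=D=r$ and $\sigma=b$. Condition (A3) is immediate. Condition (A1) holds because $\sum_c\nu(c)b(c)\le\operatorname{tr}(\Lambda^{-1}\Lambda)=D$.

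For (A2), Cauchy–Schwarz gives, for any positive weights $v_y$,
$$\Big\|\sum_yx_y\phi_{c,y}\Big\|_{\Lambda^{-1}}^2\le\lambda_{\max}\Big(\Lambda^{-1}\sum_y\frac{\phi_{c,y}\phi_{c,y}^\top}{v_y}\Big)\sum_yv_yx_y^2.\tag{2}$$
The inequality $\omega\le v/2+\omega^2/(2v)$ gives
$$v_{c,y}\le2P_q(y\mid c)+\omega_{c,y}^2/v_{c,y}.\tag{3}$$
Taking $x_y=W(y)-P_{q,c}W$ yields $\|u_c(W)\|_{\Lambda^{-1}}^2\le b(c)(2\operatorname{Var}_{q,c}W+4b(c))$. ∎

**Corollary 1.** *If the law of $X_h$ may depend on $h$, the expected regret can be made at most*
$$C\big(H^{3/2}\sqrt{r(r+\log H)K}+H^3r^2\log^3(3rHK)\big).$$

*Proof.* Add the stage to the state. Let the exogenous state be a vector of $H$ independent components, of which stage $h$ uses the $h$-th. This is a homogeneous system with $D\le rH$. The vectors in (A3) lie in $H$ subspaces of dimension at most $r$. Argue as for Theorem 1, with $\kappa=D$ and $m=\min\{D,r+\log H\}$. ∎

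For $r\ge H$ and large $K$, this matches the $\Omega(H^{3/2}r\sqrt K)$ bound of Wan et al. up to a constant.

**Remark.** Theorem 1 also holds for finite linear mixture MDPs of dimension $r$, with no norm assumption on the parameter. The valid vectors of signal probabilities form a polytope spanning at most $r$ dimensions. A barycentric spanner of it gives the representation of Section 4.1, which is all that the proof uses.

## 6. Learning with Randomly Observed Exogenous States

### 6.1 Lower Bound on Regret

**Theorem 2.** *Let $r\ge3$, $H\ge2$ and $\rho\in[0,1]$. There is a three-state system of effective dimension at most $r$ whose minimax regret is at least*
$$\frac H{240}\min\Big\{K,\sqrt{r\min\{r,1/\rho\}K}\Big\}.$$

The instance hides $r-2$ signs, each behind a bias $\varepsilon$. In one episode, the learner's own outcome carries information of order $\varepsilon^2/r^2$ about each sign. The revealed states carry order $\rho\varepsilon^2/r$. See Appendix C.1.

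### 6.2 Sample Efficient Algorithm

The plug-in algorithm plays an optimal deterministic policy for the empirical law of the exogenous states revealed so far. It plays any policy if none has been revealed.

**Theorem 3.** *For every $K$ and $\rho>0$, the plug-in algorithm satisfies $\mathbb E[\mathrm{Regret}(K)]\le CH\sqrt{rK/\rho}$.*

The main change from the proof of Wan et al. is to cover $\mathcal L$ at constant radius in the norm that appears in Bernstein's inequality. See Appendix C.2. Using Theorem 1 for $\rho<1/r$ and Theorem 3 otherwise gives the full interpolation.

**Corollary 2.** *Let $r\ge3$, $H\ge2$ and $K\ge r^2\log^6(3rHK)$. For every $\rho\in[0,1]$, the minimax regret over systems of effective dimension at most $r$ is*
$$\Theta\Big(H\sqrt{r\min\{r,1/\rho\}K}\Big).$$
*For $\rho\ge1/r$, it is $\Theta(H\min\{K,\sqrt{rK/\rho}\})$ with no restriction on $K$.*

## 7. Learning with Censored Exogenous States

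### 7.1 Lower Bound on Regret

**Theorem 4.** *Let $\mathcal W$ be any family containing a nonconstant map. Let $\beta\ge1$, $H\ge C\beta$ and $K\ge d$. There is a compatible system with $O(dH^3)$ states and at most $2d$ actions whose minimax regret is at least $H\sqrt{\alpha(\beta)K}/20000$.*

The proof extracts about $\alpha$ maps that reveal little about one another and turns them into the arms of a bandit. See Appendix D.1.

### 7.2 Sample Efficient Algorithm

**Theorem 5.** *Let $\alpha=\alpha((2dHK)^5)$ and $m=\min\{r,1+\log(2SAH)\}$. For every system compatible with $\mathcal W$, there is an algorithm with*
$$\mathbb E[\mathrm{Regret}(K)]\le C\Big(H\sqrt{\alpha mK\log(3dHK)}+H^2d^4\log^3(3dHK)\Big)\qquad\text{for all }p.$$

The algorithm is that of Section 5.1, with $\sigma$ given by a largest eigenvalue in place of a trace. See Appendix D.2. For systems of size polynomial in $d$ and $H$, the factor $m$ is logarithmic. The leading terms of Theorems 4 and 5 then differ only by logarithms and the scale of $\alpha$.

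### 7.3 Application to Inventory Control

Consider the lost-sales model of Wan et al. with lead time $L$ and demand in $\{0,\dots,d-1\}$, so that $SA=d^{L+2}$. The next state is a function of the state, the order and the sales.

The lost-sales penalty is proportional to $X-\min\{X,y\}$. Dropping the term in $X$ changes all policy values equally. After rescaling by a factor of two, the reward is therefore a $[0,1]$-valued function of the state and the sales. Proposition 1 gives $\alpha=1$.

**Corollary 3.** *From sales data alone, the expected regret against the optimal policy can be made*
$$\tilde O\big(H\sqrt{\min\{d,L+1\}K}+H^2d^4\big).$$

The corresponding bound of Wan et al. is $\tilde O(Hd\sqrt K)$. No convexity is used, so fixed ordering costs are also covered.

## 8. Conclusion and Future Work

We have determined the minimax regret of Exo-MDPs up to constants for every observation probability, once $K$ exceeds $r^2$ by a polylogarithmic factor. We have also identified a quantity that controls the regret under arbitrary censoring.

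Three problems are not settled here. The first is to attain these bounds in polynomial time. The second is to reduce the term $H^2d^4$ in Theorem 5. The third is to find the exact regret of a given censoring family over exponentially large systems, where our leading terms can differ by a factor of about $\sqrt r$.

## Appendix A. Preliminary Results

We use three published inequalities.

- **Freedman (1975).** A martingale with increments at most $a$, total $Z$ and predictable variation $V$ satisfies $\Pr(Z\ge t,\ V\le v)\le\exp(-t^2/(2v+2at/3))$.
- **Matrix Bernstein (Tropp 2012).** Let $Z_i$ be independent, centered, symmetric $D\times D$ matrices with $\|Z_i\|\le a$ and $\|\sum_i\mathbb EZ_i^2\|\le v$. Then $\Pr(\|\sum_iZ_i\|\ge t)\le2D\exp(-t^2/(2v+2at/3))$.
- **Grünbaum's inequality (Lovász and Vempala 2007, Lemma 5.12).** A half-space containing the mean of a log-concave density has mass at least $1/e$.

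The unit ball of a $k$-dimensional normed space has a $1/2$-net of size at most $5^k$. The norm of a linear functional is at most twice its maximum on this net.

We also use the standard total-variance argument (see Azar et al. 2013). Let $(Z_t)$ be a finite adapted sequence in $[-1,1]$, with drifts $\delta_t=\mathbb E_tZ_{t+1}-Z_t$. Since $\operatorname{Var}_tZ_{t+1}\le\mathbb E_tZ_{t+1}^2-Z_t^2+2|\delta_t|$,
$$\mathbb E\sum_t\operatorname{Var}_tZ_{t+1}\le\mathbb EZ_{\rm end}^2+2\,\mathbb E\sum_t|\delta_t|.\tag{4}$$

For two laws, put $\mathrm{Hel}(P,Q)=1-\sum\sqrt{PQ}=\frac12\sum(\sqrt P-\sqrt Q)^2$. From $P\le2Q+2(\sqrt P-\sqrt Q)^2$ we get
$$\mathbb E_PF\le2\,\mathbb E_QF+4\|F\|_\infty\mathrm{Hel}(P,Q)\qquad\text{for }F\ge0.\tag{5}$$
Write $\mathrm{Hel}_c(\theta,\vartheta)$ for this distance between the signal laws of channel $c$. Write $\mathrm{Hel}^\mu(\theta,\vartheta)$ for the distance between the laws of a record, which includes the policy drawn from $\mu$.

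The next lemma is a form of Hellinger subadditivity without logarithms (Jayram 2009; Foster et al. 2024). We prove the two-sided version that we need.

**Lemma 1.** *Let $F=\min\{1,\sum_h\mathrm{Hel}_{c_h}(\theta,\vartheta)\}$. Under either parameter,*
$$\tfrac1{96}\mathrm{Hel}^\mu(\theta,\vartheta)\le\mathbb E^\mu F\le6\,\mathrm{Hel}^\mu(\theta,\vartheta).$$

*Proof.* Let $P,Q$ be the two record laws and $\mathcal H$ their distance. Let $R$ be the record law with signal probabilities $\sqrt{P_\theta(y\mid c)P_\vartheta(y\mid c)}/(1-\mathrm{Hel}_c)$, chosen arbitrarily if $\mathrm{Hel}_c=1$. Then
$$\sqrt{PQ}=R\prod_h(1-\mathrm{Hel}_{c_h}).$$
Since $F/2\le1-\prod_h(1-\mathrm{Hel}_{c_h})\le F$, we have $\mathcal H\le\mathbb E_RF\le2\mathcal H$. Using $\sqrt{PQ}\le R$,
$$\mathbb E_PF+\mathbb E_QF=2\sum\sqrt{PQ}\,F+\sum(\sqrt P-\sqrt Q)^2F\le6\mathcal H.$$

Now cut the record at the first channel where the running sum exceeds $1/2$, before its signal. The cut record determines $F'=\min\{F,1/2\}$. Its laws $P',Q',R'$ satisfy the same product identity, with a product of at least $1/2$. Hence
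$$\mathcal H\le2\,\mathbb E_{R'}F'\le4\sum\sqrt{P'Q'}\,F'\le4\sqrt{\mathbb E_PF\cdot\mathbb E_QF}\le4\sqrt{6\mathcal H\,\mathbb E_PF}.$$
This gives $\mathcal H\le96\,\mathbb E_PF$. The argument is symmetric in $P$ and $Q$. ∎

## Appendix B. Proof of Proposition 2

In Sections B.1–B.4 we fix a run of Evaluate with $N\le K$. Any run that is completed satisfies this condition. It implies $n,n_0,J\le K$.

### B.1 Existence of a Design

**Lemma 2.** *Every $q$ has a design, and every design satisfies $\max_{\pi\in\Pi}\mathbb E_q^\pi B\le\epsilon$.*

*Proof.* We have $\|M_c\|\le\sum_y\|\phi_{c,y}\|_2^2/\omega_{c,y}\le D\|\Lambda\|^{1/2}$. Choose $\Gamma$ with $\lambda+nHD\sqrt\Gamma\le\Gamma$, and consider pairs $(\mu,\Lambda)$ with $\lambda I\preceq\Lambda\preceq\Gamma I$.

Map such a pair to all pairs $(\mu',\lambda I+n\mathbb E_q^\mu G)$ with $\mu'$ supported on the maximizers of $\mathbb E_q^\pi B$. Both $B$ and $G$ are continuous in $\Lambda$. This correspondence therefore maps a compact convex set into itself, with a closed graph and nonempty convex values. Kakutani's theorem gives a solution of (1). This part does not need $N\le K$.

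Set $\nu(c)=n\,\mathbb E_q^\mu\sum_h\eta_h\mathbf 1\{c_h=c\}$. Then $\Lambda=\lambda I+\sum_c\nu(c)M_c$ and $\sum_c\nu(c)\le HK$. Taking traces gives $\sum_c\nu(c)b(c)\le D$. With (A1),
$$\max_\pi\mathbb E_q^\pi B=\mathbb E_q^\mu B=\frac1n\sum_c\nu(c)\psi(c)\le\frac{2D}{n\tau}=\epsilon.\qquad∎$$

### B.2 The Pilot

Choosing experiments from an online estimate follows Foster et al. (2021). The volume bound below is the one used for universal portfolios (Blum and Kalai 1999).

**Lemma 3.** *With probability at least $19/20$, the output of the pilot satisfies $n\,\mathrm{Hel}^\mu(\theta,q)\le1/200$.*

*Proof.* Let $\mu_k$ be the distribution used in round $k$. Let $\Phi_k$ be the average, over uniform $\vartheta\in\Theta$, of the square root of the likelihood ratio of $\vartheta$ to $\theta$ on the first $k$ records. Then
$$\mathbb E[\Phi_k/\Phi_{k-1}\mid\text{past}]=1-\int\mathrm{Hel}^{\mu_k}(\theta,\vartheta)\,\varrho_k(d\vartheta).$$
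Put $\delta=1/(2n_0H)$. The set $(1-\delta)\theta+\delta\Theta$ has relative volume at least $\delta^D$. On it, each signal has likelihood ratio at least $1-\delta$. Hence $\log\Phi_{n_0}\ge-D\log(2n_0H)-1\ge-2D\iota$. Using $\log x\le x-1$,
$$\sum_{k\le n_0}\mathbb E\int\mathrm{Hel}^{\mu_k}(\theta,\vartheta)\,\varrho_k(d\vartheta)\le2D\iota.$$

Signal probabilities are linear in $\vartheta$, so $\varrho_k$ is log-concave. For a fixed record, $\vartheta\mapsto\sum_h\mathrm{Hel}_{c_h}(\theta,\vartheta)$ is convex. It is therefore at least its value at the mean $q_k$ on a half-space through $q_k$, which has mass at least $1/e$.

Truncate this function at one, average over records under $\theta$, and apply both sides of Lemma 1. This gives
$$\mathrm{Hel}^{\mu_k}(\theta,q_k)\le576e\int\mathrm{Hel}^{\mu_k}(\theta,\vartheta)\,\varrho_k(d\vartheta).$$
Thus $\mathbb E[n\,\mathrm{Hel}^\mu(\theta,q)]\le3200/C_0$. Markov's inequality finishes the proof for $C_0$ large. ∎

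Condition on a pilot satisfying Lemma 3, and define $\bar\Lambda=\lambda I+n\,\mathbb E_\theta^\mu G$.

**Lemma 4.** *We have $\Lambda\preceq3\bar\Lambda$. For all $c$ and $y$, $P_\theta(y\mid c)\le v_{c,y}$ and $\mathrm{Hel}_c(\theta,q)\le b(c)$. For all $\pi\in\Pi$, $\mathbb E_\theta^\pi B\le400\epsilon$.*

*Proof.* Apply (5) to $x^\top Gx\in[0,\|x\|_\Lambda^2]$. This gives $\Lambda\preceq2\bar\Lambda+\Lambda/50$, which proves the first claim.

Let $\Delta=\theta-q$ and $t=\|\Delta\|_\Lambda$, and suppose $t\ge1$. Since $|P_\theta-P_q|\le t\omega$, we have $P_\theta+P_q\le3tv$. Also $(P_\theta-P_q)^2\le2(P_\theta+P_q)(\sqrt{P_\theta}-\sqrt{P_q})^2$. Therefore $\Delta^\top M_c\Delta\le12t\,\mathrm{Hel}_c$. Combining this with $\Delta^\top G\Delta\le t^2$,
$$\Delta^\top G\Delta\le12t^2\min\Big\{1,\sum_h\mathrm{Hel}_{c_h}\Big\}.$$
By (1), Lemma 1 and $\lambda\|\Delta\|_2^2\le1/2$, we obtain $t^2\le\frac12+\frac{72}{200}t^2$. This contradicts $t\ge1$.

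Hence $|P_\theta-P_q|\le\omega$, and so $P_\theta\le v$. With $x=|P_\theta-P_q|$,
$$\tfrac12\big(\sqrt{P_\theta}-\sqrt{P_q}\big)^2\le\frac{x^2}{P_q+x}\le\frac{\omega^2}{v}.$$
Summing over $y$ gives $\mathrm{Hel}_c\le b(c)\le\psi(c)$. Lemmas 1 and 2 now give $\mathrm{Hel}^\pi(\theta,q)\le96\epsilon$ for every $\pi\in\Pi$. By (5), $\mathbb E_\theta^\pi B\le386\epsilon$. ∎

### B.3 The Regression

Let $W_{h,c}^*$ be the payoff function if $c$ is a reward channel, and $\bar V_{h+1}^*$ of the next state if $c$ is a transition channel. Transition channels are not used at stage $H$.

**Lemma 5.** *With conditional probability at least $17/20$,*
$$|\langle u,\tilde\theta-\theta\rangle|\le40\sqrt{D/J}\,\|u\|_{\Lambda^{-1}}\qquad\text{for all }u,$$
*and the same bound holds with $m$ in place of $D$ for all $u=u_c(W_{h,c}^*)$.*

*Proof.* Define
$$E=\bar\Lambda^{-1/2}\tilde\Lambda\bar\Lambda^{-1/2}-I,\qquad\zeta=J^{-1/2}\bar\Lambda^{-1/2}\sum_i(U_i-G_i\theta).$$
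The matrices $J^{-1}\bar\Lambda^{-1/2}G_i\bar\Lambda^{-1/2}$ are independent and lie between $0$ and $(3/J)I$. Their means sum to at most $I$, and $E$ is their centered sum. Since $J\ge C_0D\iota$, matrix Bernstein gives $\|E\|\le1/(2\sqrt D)$ with probability at least $19/20$. Call this event $\mathcal G$.

For a unit vector $x$, the quantity $x^\top\zeta$ is a martingale sum over the recorded signals. Its increments are at most $4/\sqrt J$, because $\|\phi\|_{\bar\Lambda^{-1}}\le\sqrt3\,v$. Its predictable variation is at most $x^\top(I+E)x$, because $P_\theta\le v$ and $\eta_h^2\le\eta_h$. Freedman's inequality gives
$$\Pr(\mathcal G,\ x^\top\zeta\ge t)\le e^{-t^2/6}\qquad\text{for }0\le t\le\sqrt J.$$

Use a $1/2$-net of the unit sphere with $t^2=30D$. Outside a further event of probability $1/20$, we get $\|\zeta\|_2\le11\sqrt D$.

Next use nets of the images under $\bar\Lambda^{-1/2}$ of the subspaces in (A3), with $t^2=30m$. These subspaces do not depend on the regression data. Outside a further event of probability $L5^ke^{-5m}\le1/20$, the projection of $\zeta$ on each image has norm at most $11\sqrt m$.

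Finally,
$$\sqrt J\,\bar\Lambda^{1/2}(\tilde\theta-\theta)=(I+E)^{-1}\big(\zeta-\sqrt J\lambda\bar\Lambda^{-1/2}\theta\big).$$
This vector differs from $\zeta$ in norm by at most $2\|E\|\|\zeta\|_2+2\sqrt{J\lambda D}\le12$. Take its inner product with $\bar\Lambda^{-1/2}u$, whose norm is at most $\sqrt3\|u\|_{\Lambda^{-1}}$. ∎

### B.4 Accuracy of the Value Estimates

**Lemma 6.** *There is a universal $C_1\ge1$ such that, with probability at least $4/5$,*
$$|\tilde V_1^\pi(s_1)-\bar V_1^\pi(s_1)|\le C_1\epsilon+\mathrm{gap}(\pi)/16\qquad\text{for all }\pi\in\Pi.$$

*Proof.* Fix data satisfying Lemmas 3 and 5, and fix $\pi\in\Pi$. All expectations refer to a fresh record of $\pi$ under $\theta$.

Let $T$ be the first recorded stage with $\sum_{i\le T}\psi(c_i)\ge1$, and let $T=\infty$ if there is none. Write $\sum'$ for a sum over recorded stages before $T$. At these stages $b(c_h)\le\tau$. Lemma 4 gives
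$$\Pr(T<\infty)\le400\epsilon,\qquad\mathbb E{\sum}'b(c_h)\le400\epsilon,\qquad\mathbb E{\sum}'\sigma(c_h)\le\frac{800\kappa}n.\tag{6}$$

Let $\tilde W_h$ be the target used by the estimated recursion at $(h,c_h)$, and let $\tilde Q_h$ be its clipped estimated mean. Put $W_h^*=W_{h,c_h}^*$ and $Q_h^*=P_{\theta,c_h}W_h^*$. Define
$$\delta_h=\tilde Q_h-P_{\theta,c_h}\tilde W_h,\qquad\mathcal E=\mathbb E{\sum}'|\delta_h|.$$
Reveal coins and signals alternately, and consider the two sequences
$$\tilde V_1^\pi(s_1),\ \tilde Q_1,\ \tilde W_1(Y_1),\ \tilde Q_2,\dots\qquad\text{and}\qquad\bar V_1^*(s_1),\ Q_1^*,\ W_1^*(Y_1),\ Q_2^*,\dots$$
Freeze both at the payoff, or just before the signal of stage $T$ if $T<\infty$.

The first sequence has zero drift at coins and drift $-\delta_h$ at signals. Therefore
$$|\tilde V_1^\pi(s_1)-\bar V_1^\pi(s_1)|\le\mathcal E+400\epsilon.\tag{7}$$
The second has zero drift at signals and nonpositive drift at coins, with total expected absolute drift at most $\mathrm{gap}(\pi)$. The sequences end at the same value unless $T<\infty$. Applying (4) to the second sequence and to the difference gives
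$$\mathbb E{\sum}'\operatorname{Var}_{\theta,c_h}W_h^*\le3,\qquad\mathbb E{\sum}'\operatorname{Var}_{\theta,c_h}(\tilde W_h-W_h^*)\le400\epsilon+2\,\mathrm{gap}(\pi)+2\mathcal E.\tag{8}$$

Clipping cannot increase the error, and $u_c$ is linear. Hence
$$|\delta_h|\le|\langle u_{c_h}(W_h^*),\tilde\theta-\theta\rangle|+|\langle u_{c_h}(\tilde W_h-W_h^*),\tilde\theta-\theta\rangle|.$$
Bound the first term by Lemma 5 with $m$, and the second by Lemma 5 with $D$. Then apply (A2). By (5) and Lemma 4, $\operatorname{Var}_{q,c}W\le2\operatorname{Var}_{\theta,c}W+16b(c)$ for $|W|\le1$. Cauchy–Schwarz, together with (6), (8), $Jn=N$ and $H\gamma=1/D$, now yields
$$\mathcal E\le C\sqrt{\frac{m\kappa}N}+C\sqrt{\frac{D\kappa}N\Big(\epsilon+\mathrm{gap}(\pi)+\mathcal E+\frac1D\Big)}.$$
We have $N\ge m\kappa/\epsilon^2$ and $N\ge nD\ge D\kappa/\epsilon$. Therefore
$$\mathcal E\le C\epsilon+C\sqrt{\epsilon(\mathrm{gap}(\pi)+\mathcal E)}\le C\epsilon+\frac{\mathrm{gap}(\pi)+\mathcal E}{17}.$$
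Rearranging and using (7) proves the lemma. ∎

### B.5 Summing over Phases

If $K<m\kappa$, the bound follows from $\mathrm{Regret}(K)\le HK$. Assume $K\ge m\kappa$.

Say that a completed phase *fails* if at least half of its runs violate Lemma 6. Given the past, phase $i$ fails with probability at most
$$(4/5)^{7(i_*-i+1)}\le4^{-(i_*-i+1)},$$
by the Chernoff bound.

We claim that, if no phase before $i$ fails, then $\Pi_i$ contains an optimal policy and all its gaps are at most $16C_1\epsilon_i$. This holds for $i=0$. If it holds for $i$ and phase $i$ does not fail, every score is accurate to $2C_1\epsilon_i$. The optimal policy then survives, and every survivor has gap at most $8C_1\epsilon_i=16C_1\epsilon_{i+1}$.

The sets are nested, so a first failure in phase $i$ leaves all later gaps at most $16C_1\epsilon_i$. One run in phase $i$ uses at most $m\kappa/\epsilon_i^2+CD^2\iota/(\tau\epsilon_i)$ episodes. Consequently,
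$$\frac{\mathbb E[\mathrm{Regret}(K)]}{CH}\le\sum_{i=0}^{i_*}(i_*-i+1)\Big(m\kappa2^i+\frac{D^2\iota}\tau\Big)+K\sum_{i=0}^{i_*}2^{-i}4^{-(i_*-i+1)}+K2^{-i_*}.$$
The right side is at most $C(m\kappa2^{i_*}+K2^{-i_*}+D^2\iota^3/\tau)$. Since $2^{i_*}$ is within a factor of two of $\sqrt{K/(m\kappa)}$, Proposition 2 follows. ∎

## Appendix C. Proofs for Randomly Observed Exogenous States

### C.1 Lower Bound: Proof of Theorem 2

**The instance.** Put $\ell=r-2$, $\mathcal A=\{\pm1\}^\ell$ and $\mathcal X=\{0\}\cup(\{1,\dots,\ell\}\times\{\pm1\})$. For $u\in\{\pm1\}^\ell$ and $\varepsilon\le1/5$, let
$$p_u(0)=1-\frac1H,\qquad p_u(j,\varsigma)=\frac{1+\varepsilon\varsigma u_j}{2\ell H}.$$
The system stays at $s_1$ while $X=0$. When $X=(j,\varsigma)$, it moves to an absorbing good state if $a_j=\varsigma$, and to an absorbing bad state otherwise. The reward is one in the good state and zero elsewhere.

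The space $\mathcal L$ lies in the span of $1$, $\mathbf 1\{X\ne0\}$ and the $\ell$ functions $\mathbf 1\{X=(j,1)\}-\mathbf 1\{X=(j,-1)\}$. Its dimension is at most $r$.

**The regret of a policy.** The exit time $T$ from $s_1$ is geometric, whatever $u$ and the policy are. Moreover,
$$\bar H:=\mathbb E(H-T)^+=H(1-1/H)^H\ge H/4.$$
Each coordinate with $a_j\ne u_j$ lowers the chance of a good exit by $\varepsilon/\ell$. The suboptimality of $\pi$ is therefore
$$\frac{\varepsilon\bar H}{\ell}\sum_je_j(\pi,u_j).$$
Here $e_j(\pi,u_j)$ is the probability that $\pi$ plays $a_j\ne u_j$ at $s_1$, averaged over stages with weights proportional to $\Pr(T=h)(H-h)$. In particular, $e_j(\pi,1)+e_j(\pi,-1)=1$.

**Information.** Let $u$ and $u'$ differ only in coordinate $j$. A stage at which $X$ is revealed contributes Kullback–Leibler divergence
$$\frac{\varepsilon}{\ell H}\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3\varepsilon^2}{\ell H}.$$
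At any other stage, the two probabilities that an exit is good lie in $[0.4,0.6]$ and differ by $\varepsilon/\ell$. Such a stage contributes at most $6\varepsilon^2/(\ell^2H)$. By the chain rule, the total divergence is at most $9K\varepsilon^2/(\ell\min\{\ell,1/\rho\})$.

Take $\varepsilon=\frac15\min\{1,\sqrt{\ell\min\{\ell,1/\rho\}/K}\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. So for all $j$ and $k$, the average over $u$ of $\mathbb E_ue_j(\pi^k,u_j)$ is at least $1/4$. The average regret is thus at least $K\varepsilon H/16$. The theorem follows from $\ell\ge r/3$. ∎

### C.2 Upper Bound: Proof of Theorem 3

Condition on the number $n\ge1$ of revealed states, which are i.i.d. from $p$. Let $\hat p$ be their empirical law. For $x\ge0$ put $t=2r+x$, and define a norm on $\mathcal L$ by
$$\|u\|_{(t)}=\sqrt{2t\operatorname{Var}_p(u)/n}+2t\|u\|_\infty/n.$$
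Bernstein's inequality gives $|(\hat p-p)^\top u|\le\|u\|_{(t)}$ with probability at least $1-2e^{-t}$ for each $u$. Apply it on a $1/2$-net of the unit ball of this norm. With probability at least $1-2e^{-x}$,
$$|(\hat p-p)^\top u|\le2\|u\|_{(t)}\qquad\text{for all }u\in\mathcal L.$$

Fix a deterministic policy $\pi$, with values $\hat V^\pi$ under $\hat p$, and run it under $p$. Let
$$u_h=g(z_h,\cdot)+\hat V_{h+1}^\pi(f(z_h,\cdot))\in\mathcal L,\qquad\mathcal E=\frac1H\,\mathbb E\sum_h|(\hat p-p)^\top u_h|.$$
The sequence $(\sum_{i<h}R_i+\hat V_h^\pi(S_h))/H$ lies in $[0,1]$ and has drifts $(p-\hat p)^\top u_h/H$. Hence $|\hat V_1^\pi(s_1)-V_1^\pi(s_1)|\le H\mathcal E$, and (4) gives $\mathbb E\sum_h\operatorname{Var}_p(u_h)\le H^2(1+2\mathcal E)$.

With $y=Ht/n$, Cauchy–Schwarz yields
$$\mathcal E\le2\sqrt{2y(1+2\mathcal E)}+4y.$$
For $y\le1$ this implies $\mathcal E\le C\sqrt y$, simultaneously for all $\pi$. So the plug-in policy is $CH\sqrt y$-optimal, which is trivially true for $y>1$ as well.

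Integrating over $x$, its expected suboptimality given $n$ is at most $CH\sqrt{Hr/(n+1)}$. This also holds for $n=0$. Before episode $k\ge2$, the count $n$ is binomial and $\mathbb E[1/(n+1)]\le1/(\rho H(k-1))$. Jensen's inequality and summation over $k$ finish the proof. ∎

## Appendix D. Proofs for Censored Exogenous States

### D.1 Lower Bound: Proof of Theorem 4

**Step 1: choosing the maps.** Write $\alpha=\alpha(\beta)$. We first find a law $p$, maps $w_1,\dots,w_k$ and mean-zero functions $u_1,\dots,u_k$ such that $\alpha/2\le k\le d$ and $\|u_l\|_\infty\le2\sqrt\beta$. The numbers $a_{jl}=\operatorname{Var}_p(\mathsf E_{w_j}u_l)$ will satisfy
$$a_{jj}=1,\qquad\sum_la_{jl}\le5\qquad\text{for every }j.\tag{9}$$

If $\alpha\le2$, take $k=1$ and a nonconstant map. Let $p$ be uniform on two points that the map separates, and let $u_1$ be $\pm1$ on these points and zero elsewhere.

If $\alpha>2$, Definition 1 fails for $\alpha/2$ at some $(p,\nu)$. After scaling and centering, each $w$ in the support has a mean-zero function $u_w$ with
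$$\operatorname{Var}_p(\mathsf E_wu_w)=1,\qquad\sum_{w'}\nu(w')\operatorname{Var}_p(\mathsf E_{w'}u_w)\le\frac2\alpha,\qquad\|u_w\|_\infty\le2\sqrt\beta.$$
Draw $\lceil\alpha\rceil\le d$ maps independently from $\nu$. The sum of the off-diagonal $a_{jl}$ has mean at most $2\lceil\alpha\rceil$, so some draw achieves this bound. Delete each $j$ with $\sum_{l\ne j}a_{jl}>4$. At least half of the indices remain, and (9) holds.

**Step 2: the system.** Round $\mathsf E_{w_j}u_j$ to the nearest multiple of $1/2$, taking it to be zero on cells of probability zero. Let $\xi_j$ be the result after centering. Then $\xi_j$ is a function of $w_j$, and
$$\mathbb E_p[u_j\xi_j]\ge\tfrac34,\qquad\mathbb E_p\xi_j^2\le\tfrac{25}{16},\qquad\|\xi_j\|_\infty\le3\sqrt\beta.$$

Put $n=\lfloor H/2\rfloor-1$. The first action selects an arm $(j,\varsigma)$ with $\varsigma=\pm1$, and later actions have no effect. Every stage of the episode uses the map $w_j$. During the next $n$ stages, the state accumulates
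$$Z_j=n^{-1/2}\sum_{h=2}^{n+1}\xi_j(X_h).$$
Each of the remaining $\lceil H/2\rceil$ stages pays $\frac12+\frac\varsigma4(\sin Z_j-\mathbb E_p\sin Z_j)$, and earlier stages pay zero.

The state stores the arm, a counter and a sum of half-integers of size $O(H^2)$. So $O(dH^3)$ states suffice.

**Step 3: perturbations.** Let $\varepsilon=\sqrt{k/K}/200$ and $t=\varepsilon/\sqrt n$, and define $p_l^\pm=p\,(1\pm tu_l)$. These are probability laws, since $|tu_l|\le1/2$.

Under $p\,(1+xu_l)$ with $|x|\le t$, we have $\mathbb Ee^{iZ_j}=(\varphi_0+x\varphi_1)^n$, where
$$\varphi_0=\mathbb E_pe^{i\xi_j/\sqrt n},\qquad\varphi_1=\mathbb E_p\big[(\mathsf E_{w_j}u_l)(e^{i\xi_j/\sqrt n}-1)\big].$$
By (9), $|\varphi_1|\le\frac54\sqrt{5/n}$. The second derivative in $x$ is therefore at most $8n$ in modulus. With $s_{jl}=\operatorname{Im}(\sqrt n\,\varphi_1\varphi_0^{n-1})$, we obtain $|s_{jl}|\le3$ and
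$$\big|\mathbb E_{p_l^\pm}\sin Z_j-\mathbb E_p\sin Z_j\mp\varepsilon s_{jl}\big|\le4\varepsilon^2.\tag{10}$$
Taylor expansion of $\varphi_0$ and $\varphi_1$ gives
$$s_{ll}=\mathbb E_p[u_l\xi_l]\,e^{-\mathbb E_p\xi_l^2/2}+O(\sqrt{\beta/n}).$$
The first term exceeds $0.34$, so $s_{ll}\ge1/4$ when $H\ge C\beta$.

**Step 4: regret.** Fix an algorithm. Let $N_j$ be the expected number of episodes that use $w_j$ under $p$. By (9), some $l$ has $\sum_jN_ja_{jl}\le5K/k$.

We have $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, and $H\le3n$. So the Kullback–Leibler divergence of the interaction under $p$ with respect to that under $p_l^\pm$ is at most
$$Ht^2\sum_jN_ja_{jl}\le15/200^2.$$
By Pinsker's inequality, the interactions under $p_l^+$ and $p_l^-$ are within total variation distance $\sqrt{30}/200$.

Under $p_l^\pm$, compare the learner with the arm $(l,\pm1)$ and use (10). The average of the two expected regrets is at least
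$$\frac{HK\varepsilon}8\Big(\frac14-\frac{3\sqrt{30}}{200}-8\varepsilon\Big)\ge\frac{HK\varepsilon}{64}\ge\frac{H\sqrt{\alpha K}}{20000}.\qquad∎$$

### D.2 Upper Bound: Proof of Theorem 5

Use censored channels with $\tau=\gamma/d$, $\kappa=\min\{D,3\alpha\iota\}$ and the stated $m$. Put $\beta=(2dHK)^5$.

Given $q$, choose a law $p_q$ with parameter $q$. Let $\bar p$ be uniform on $\mathcal X$, and let $p'=(p_q+\gamma\bar p)/(1+\gamma)$. Then $p'\ge\tau/2$ everywhere. Writing $w_c$ for the map of channel $c$, define
$$v'_{c,y}=P_q(y\mid c)+\gamma\,\bar p(w_c=y),\qquad M_c'=\sum_y\frac{\phi_{c,y}\phi_{c,y}^\top}{v'_{c,y}},\qquad\sigma'(c)=\lambda_{\max}(\Lambda^{-1}M_c'),$$
$$\chi(c)=\min\Big\{1,\min_y\frac{v'_{c,y}}{v_{c,y}}\Big\},\qquad\sigma(c)=\chi(c)\min\{1,\sigma'(c)\}.$$
This $\sigma$ is continuous in $\Lambda$. Since $\chi(c)M_c'\preceq M_c$, we have $\sigma\le\chi\sigma'\le b$.

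**Condition (A1).** The bound $\sum_c\nu(c)\sigma(c)\le D$ follows from $\sigma\le b$.

For the other bound, take $\Delta\in\mathbb R^D$. Let $u(x^j)=\Delta_j/p'(x^j)$, and let $u=0$ elsewhere. Then $\|u\|_\infty\le2\|\Delta\|_2/\tau$. With conditional expectations taken under $p'$,
$$(1+\gamma)\,\Delta^\top M_c'\Delta=\operatorname{Var}_{p'}(\mathsf E_{w_c}u)+(\mathbb E_{p'}u)^2.$$

Let $F(t)$ be the total weight $\nu\chi$ of the channels with $\sigma'(c)>t$. If $F(t)>0$, apply Definition 1 to these weights, normalized. One of these channels satisfies
$$M_c'\preceq\frac\alpha{F(t)}\Lambda+\frac4{\tau^2\beta}I\preceq\Big(\frac\alpha{F(t)}+\frac1{HK}\Big)\Lambda.$$
The second step uses $\Lambda\succeq\lambda I$ and the value of $\beta$. Since $\sigma'(c)>t$, it follows that $F(t)\le\alpha/(t-1/(HK))$ for $t>1/(HK)$. Also $F(t)\le HK$. Splitting the integral at $2/(HK)$,
$$\sum_c\nu(c)\sigma(c)=\int_0^1F(t)\,dt\le2+\alpha\log(HK)\le3\alpha\iota.$$

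**Condition (A2).** Suppose $b(c)\le\tau$. By (3), $v_{c,y}\le2P_q(y\mid c)+\tau\le2v'_{c,y}$. Hence $\chi(c)\ge1/2$ and $\sigma'(c)\le2$, which gives $\sigma'(c)\le4\sigma(c)$. Applying (2) with the weights $v'$ yields
$$\|u_c(W)\|_{\Lambda^{-1}}^2\le4\sigma(c)\,(\operatorname{Var}_{q,c}W+4\gamma).$$

**Condition (A3).** For a target $W$, the vector $u_c(W)$ represents a function in $\mathcal L$. So all these vectors lie in one subspace of dimension $r$. There are at most $2SAH$ of them, so they also lie on at most $2SAH$ lines.

Proposition 2 now applies. Since $D^2/\tau\le Hd^4$, the theorem follows. ∎
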